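# Tight Bounds on Reconfiguration Length for Robot Swarms with Uniform Control in Limited Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the single-step tilt model, a global signal moves every unit tile on a grid board by one cell, unless the tile is obstructed. Caballero, Cantu, Gomez, Luchsinger, Schweller, and Wylie placed reconfiguration with limited directions in NP by bounding the length of a shortest solution. For $n$ tiles on a board with $l$ rows and $w$ columns, their bounds are $O(n(l+w))$ with south and east steps, and $O(nlw^2)$ with west, south, and east steps.

We determine how far these bounds can be improved, for at most $n\le lw$ labeled tiles and $l,w\ge 30$. The first is tight, even on convex boards. The correct order for the second is $\Theta(nlw\min\{n,l,w\})$, and it is attained on monotone boards even without labels. For labeled tiles on $N\times N$ boards, we find the worst case for two and three directions in every class of their board hierarchy. In particular, three directions require $\Theta(N^5)$ steps on convex boards and $\Theta(N^3)$ steps on rectangular boards.

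## 1 Introduction

The tilt model of Becker et al. [2, 3] describes robots that are too simple to be steered individually. Tiles lie on a grid of open and blocked cells, and all of them receive the same commands. In the single-step variant, a command moves each tile by one cell if there is room. The *reconfiguration* problem asks for a sequence of commands that turns one placement of the tiles into another.

If the north command is unavailable, a tile can never return to a row it has left. Caballero et al. [5] used this to show that solvable instances have solutions of polynomial length. On an $N\times N$ board, their bounds are $O(N^3)$ for two orthogonal directions and $O(N^5)$ for three directions.

The second bound looks very generous. To meet it, an instance must force $\Theta(N^2)$ tiles to descend $\Theta(N)$ rows each, essentially one tile at a time, although every command acts on all tiles. It must also force $\Theta(N^2)$ horizontal steps between typical descents, on a board only $N$ cells wide. We show that both can be forced at once, on a board shaped like a stepped pyramid.

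### 1.1 Previous Work

The closest work is [5]. Its Lemmas 4.1 and 4.2 give the two length bounds above. It also proves NP-completeness of relocation (bringing one specified tile to a specified cell) with two or three directions, and of reconfiguration with two. The same authors later showed that relocation is PSPACE-complete with four directions [6], and NP-complete with two directions even without obstacles [8]. We know of no earlier improvement to the two length bounds, and of no matching examples.

Sequence lengths have been studied in other settings. Boards designed for fast reconfiguration appear in [7, 10]. Fekete et al. [9] bound the length of gathering sequences when tiles slide maximally and merge. Akitaya, Löffler, and Viglietta [1] study line pushes, which correspond to single steps on a rectangle. The nested rows in our arguments for rectangles also occur in their compact configurations.

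We borrow three further ideas:

- A tile driven back and forth between two walls is a discrete *stop operator* from the theory of hysteresis. Section 3 gives discrete, quantitative forms of that theory's memory deletion rules and of demagnetization by shrinking oscillations [4, 12].
- Section 7 simulates the one-dimensional sand pile model [11].
- Using the target configuration to restrict when south steps may occur comes from the south limiter and south forcer gadgets of [5].

All facts that we need are proved here.

### 1.2 Our Contributions

Let $\mu=\min\{n,l,w\}$. We improve the three-direction bound from $O(nlw^2)$ to $O(nlw\mu)$ and prove that this is optimal in all three parameters. We also prove that the two-direction bound is already optimal. On square boards, the worst case has the same order for connected, simple, monotone, and convex geometry. Whenever two orthogonal directions are available, it drops by a factor of $N^2$ on rectangles. Table 1 collects the results.

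| Directions | Geometry | At most $n$ tiles, $l\times w$ | Any number of tiles, $N\times N$ | Theorem |
|---|---|---|---|---|
| $W,E$ | Convex and above | $\Theta(w\mu)$ | $\Theta(N^2)$ | 3.5 |
| $W,E$ | Rectangular | | $\Theta(N^2)$ | 3.5 |
| $S,E$ | Convex and above | $\Theta(n(l+w))$ | $\Theta(N^3)$ | 5.2 |
| $S,E$ | Rectangular | | $\Theta(N)$ | 4.2 |
| $W,S,E$ | Monotone and above | $\Theta(nlw\mu)$ | $\Theta(N^5)$ | 6.4 |
| $W,S,E$ | Convex | | $\Theta(N^5)$ | 7.3 |
| $W,S,E$ | Rectangular | | $\Theta(N^3)$ | 8.2 |

**Table 1.** Worst-case length of a shortest reconfiguration sequence for labeled tiles, with $l,w,N\ge30$ and $1\le n\le lw$. "And above" includes every larger class, up to arbitrary boards. Theorem 6.4 also holds for unlabeled tiles. No claim is made for the empty entries.

## 2 Preliminaries

**Board.** A board has $l$ rows and $w$ columns of *open* or *blocked* cells, and everything outside it is blocked. Row numbers increase to the south and column numbers to the east. We use the hierarchy of [5]. A board is:

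- *connected* if its open cells are connected;
- *simple* if, in addition, they enclose no hole;
- *monotone* if, in addition, they meet every row in an interval, or every column in an interval;
- *convex* if both interval conditions hold;
- *rectangular* if they form a rectangle.

We describe each of our boards by listing the interval $[x,x']$ of open columns in each row. Unused rows and columns are blocked.

**Configurations.** A configuration places distinctly labeled $1\times1$ tiles on distinct open cells. An open cell without a tile is *empty*.

**Step.** In a step in a given direction, a tile advances one cell if the cell ahead is empty or holds a tile that advances. Otherwise the tile *stalls*. Equivalently, it advances exactly when there is an empty cell between it and the first blocked cell ahead.

**Step Sequence.** Sequences are written as words over $W,S,E$ and read from left to right. A word without $S$ is *horizontal*. The *displacement* of a word is its number of $E$ steps minus its number of $W$ steps. The $S$ steps cut a sequence into horizontal, possibly empty, *phases*. Phase $t$ ends at the $t$-th $S$ step.

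### 2.1 Problem Definitions

Fix a set of directions and a class of boards. The **worst-case length** is the maximum length of a shortest sequence from $C$ to $C'$. The maximum is over all $l\times w$ boards in the class and all configurations $C,C'$ of at most $n$ tiles such that $C'$ is reachable from $C$.

Throughout, $l,w\ge30$ and $1\le n\le lw$, and all implied constants are absolute. Statements about $N\times N$ boards take $n=N^2$. Up to symmetry, the sets of two or three directions are $\{W,E\}$, $\{S,E\}$, and $\{W,S,E\}$.

## 3 Two Opposite Directions

A *segment* is a maximal horizontal interval of open cells. Its *slack* $s$ is its number of empty cells. The *margins* $(u,v)$ of a tile count the empty cells to its west and to its east within its segment, so $u+v=s$. Horizontal steps keep the order of the tiles in a segment, and they act by

$$E:\ u\mapsto\min(u+1,s),\qquad W:\ u\mapsto\max(u-1,0).\tag{1}$$

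If all the tiles of a segment are contiguous, we call them a *bar*. They share their margins and remain a bar under horizontal steps. A bar *touches a wall* if one of its margins is $0$. In particular, a bar that stalls in a horizontal step touches a wall. We write $X\le X'$ if each margin of $X$ is at most the corresponding margin of $X'$.

**Lemma 3.1.** Horizontal steps preserve $X\le X'$. If $X\le X'$ and $X'$ touches a wall, then $X$ touches a wall on the same side.

*Proof.* The slack of $X$ is at most that of $X'$, and the maps in (1) are nondecreasing in both $u$ and $s$. The same holds for $v$ by symmetry. The second claim is immediate. ∎

**Lemma 3.2 (Writing).** Let $(u_1,v_1)\le\dots\le(u_k,v_k)$ be pairs of nonnegative integers. There is a horizontal word that, for all $i$, gives every bar of slack $u_i+v_i$ the margins $(u_i,v_i)$. Its displacement is $0$, and all its prefixes have displacement in $[-u_k,v_k]$.

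*Proof.* The word $E^vW^{u+v}E^u$ gives margins $(u,v)$ to every bar of slack $u+v$. A bar whose margins are at least $(u,v)$ never stalls during this word, so it returns to its position. Apply these words for $i=k,k-1,\dots,1$. ∎

The next lemma shows that once a chain of margins has been erased, restoring it is expensive.

**Lemma 3.3 (Cost).** Let $X_1\le\dots\le X_k$ be bars with slacks $s_1,\dots,s_k$. Suppose that $X_k$ touches a wall at some moment of a horizontal word, and that at the end $u_1<\dots<u_k$ and $v_1<\dots<v_k$. Then the word has length at least $s_1+\dots+s_{k-1}$.

*Proof.* By Lemma 3.1, every $X_i$ touches a wall at some moment. Let $\tau_i$ be the last such moment.

Fix $i\ge2$, and assume by symmetry that $u_i=0$ at time $\tau_i$. Then $u_{i-1}=0$ as well, so $u_i-u_{i-1}$ must increase in some later step. A $W$ step cannot increase it, because $X_{i-1}$ stalls whenever $X_i$ does. Hence $X_{i-1}$ stalls in a later $E$ step. Before that it must cross from its west wall to its east wall, so $\tau_{i-1}\ge\tau_i+s_{i-1}$. Summing over $i$ proves the lemma. ∎

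**Lemma 3.4 (Shortening).** Any configuration reachable by a horizontal word is reachable by one of length at most $6w\mu$.

*Proof.* Let $s_1<\dots<s_k$ be the distinct positive slacks of segments that contain tiles, and put $s_0=0$. We may assume $k\ge1$. There are at most $\min\{n,w\}$ such slacks, each is less than $w$, and their sum is at most $lw$. Hence $\sum_j s_j\le w\mu$.

We use two consequences of (1).

(a) The words $E^aW^aE^a$ and $E^a$ act identically. If $a\ge s$, both give $u=s$. Otherwise $u\ge a$ after the first run, and the other two runs cancel.

(b) Suppose a word has displacement $e$, and the displacements of its prefixes, including the empty prefix, have minimum $\lambda$ and maximum $\rho$. If $\rho-\lambda\le s$, the word sends $u$ to $e+u^*$, where $u^*$ is the point of $[-\lambda,s-\rho]$ nearest to $u$. This follows by induction on the word. A step that stays in $[\lambda,\rho]$ changes only $e$. A step to a new extreme also moves the corresponding end of the interval inward by one.

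Take a shortest word reaching the given configuration, and split it into maximal runs of equal letters. No run is longer than $s_k$. By (a) and its mirror image, no run lies between two runs that are both at least as long as it. So the list of run lengths consists of a strictly increasing part followed by a strictly decreasing part.

Suppose four runs in one part have lengths in $(s_{j-1},s_j]$. We may take them to be consecutive, and by symmetry of the form $E^aW^bE^cW^d$. Replace them by

$$E^aW^{b-c+d}\quad\text{if }a>b>c>d,\qquad\qquad E^{a-b+c}W^d\quad\text{if }a<b<c<d.$$

The old and new words both end with $W^d$, so they agree on slacks at most $s_{j-1}$. They have the same $e$, $\lambda$, and $\rho$, with $\rho-\lambda=\max\{a,d\}\le s_j$. By (b), they also agree on slacks at least $s_j$. The new word is shorter, which is a contradiction.

Thus at most six runs have lengths in each interval $(s_{j-1},s_j]$, and the total length is at most $6\sum_j s_j$. ∎

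**Theorem 3.5.** With directions $\{W,E\}$, the worst-case length is $\Theta(w\mu)$ on convex boards and on every larger class. It is $\Theta(N^2)$ on rectangular $N\times N$ boards.

*Proof.* Lemma 3.4 gives the upper bounds.

Put $b=\lfloor w/4\rfloor$ and $k=\min\{n,l,b\}$. Use the rows $[-r,r]$ for $r=b,\dots,b+k-1$, each with one tile at its west end. By Lemma 3.2, all tiles can be brought to column $0$. This takes at least $b$ steps, and at least $2b(k-1)$ steps by Lemma 3.3. So it takes at least $bk=\Omega(w\mu)$ steps.

On the square, put $k=\lfloor (N-1)/2\rfloor$ and place bars of slacks $2,4,\dots,2k$ against the west wall. By the same lemmas, centering them is possible and takes at least $k(k-1)$ steps. ∎

## 4 Upper Bounds with Limited Directions

**Theorem 4.1.** On arbitrary boards, the worst-case length is $O(n(l+w))$ with directions $\{S,E\}$, and $O(nlw\mu)$ with directions $\{W,S,E\}$.

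*Proof.* Every step of a shortest sequence moves some tile. With $\{S,E\}$, each tile moves fewer than $l+w$ times, which is the argument of [5]. With $\{W,S,E\}$, there are at most $n(l-1)$ south steps, and each phase has length at most $6w\mu$ by Lemma 3.4. ∎

**Theorem 4.2.** On rectangular $N\times N$ boards, the worst-case length is $\Theta(N)$ with directions $\{S,E\}$, and $O(N^3)$ with directions $\{W,S,E\}$.

*Proof.* Identify a row with its set $A$ of occupied columns. If the open columns are $[1,w']$, an $E$ step replaces $A$ by

$$\big((A+1)\cap[1,w']\big)\ \cup\ \{x\in A:[x,w']\subseteq A\}.$$

This map preserves inclusion, and so does its mirror image. Call a row *settled* if it is contained in every lower row of the rectangle. Horizontal steps keep settled rows settled.

We claim that after $t$ south steps, the top $t$ rows are settled. Assume this for $t$ and apply another south step. Columns that meet the top $t$ rows do not change, so row $t+1$ receives no tile. A tile that stays in row $t+1$ has only occupied cells below it. Hence the top $t+1$ rows are now settled.

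A shortest sequence therefore has fewer than $N$ south steps, and Lemma 3.4 gives the bound $O(N^3)$. With $\{S,E\}$, transposing the board shows that there are also fewer than $N$ east steps. A single tile crossing the square needs $\Omega(N)$ steps. ∎

## 5 Two Orthogonal Directions on Convex Boards

Tiles will leave a source in a fixed order, and the target sends them alternately east and south. This forces a long delay between the two tiles of each pair.

### 5.1 Gadget Construction

Fix positive integers $a,b,m$ with $2m\le ab$. The following board is convex, with $3a+1$ rows and $4b$ columns.

| Rows | Open columns |
|---|---|
| $1-a,\dots,-1$ | $[1-b,0]$ |
| $0$ | $[1-b,1]$ |
| $1,\dots,a$ | $[1,3b]$ |
| $a+1$ | $[1,2b]$ |
| $a+2,\dots,2a+1$ | $[1,b]$ |

The *source* is the part in columns at most $0$. The *outlet* is the cell in row $0$ and column $1$. The *hall* consists of rows $1,\dots,a+1$ in columns $1,\dots,2b$. The *east bay* and the *south bay* are the two remaining $a\times b$ rectangles.

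The configuration $C$ has $2m$ tiles stacked on the floor of the source in a *staircase*, meaning that the column heights are nondecreasing from west to east.

### 5.2 Gadget Functionality

**Source.** If the outlet is empty, an $E$ step shifts the bottom row of the staircase and loads the outlet. Further $E$ steps do not change the source. The next $S$ step drops the westmost column of tiles and restores a staircase, and only an $S$ step can empty the outlet.

Hence the tiles enter the hall in an order $t_1,\dots,t_{2m}$ that does not depend on the sequence. Each enters at the hall's northwest cell during an $S$ step, and an $E$ step occurs between any two entries.

**Target.** Let $K=3a+4b+1$, and let $C'$ be the result of applying $(E^KSE^KS^K)^m$ to $C$. In repetition $i$, tile $t_{2i-1}$ travels along row $1$ and tile $t_{2i}$ travels down column $1$.

Both tiles reach their bays. Indeed, after $S^K$, the top row of the east bay is full only if that whole bay is full. Likewise, after $E^K$, the west column of the south bay is full only if that whole bay is full. So in $C'$ the odd tiles are in the east bay and the even tiles are in the south bay.

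**Lemma 5.1.** Every sequence over $\{S,E\}$ from $C$ to $C'$ has at least $mb$ east steps.

*Proof.* Odd tiles never go below row $a$, and even tiles never go east of column $b$. We claim that:

- a hall tile in a row at most $a$ moves in every $S$ step;
- a hall tile in a column at most $b$ moves in every $E$ step.

Consider the first violation. Up to that step, the hall tiles in rows at most $a$ lie in distinct rows, because they entered at different $S$ steps. The hall tiles in columns at most $b$ lie in distinct columns, because $E$ steps separate the entries.

Suppose a hall tile in a row at most $a$ stalls in an $S$ step. Then its column holds a tile in row $a+1$. That tile is even, so two hall tiles share a column at most $b$, a contradiction. Suppose instead that a hall tile in a column at most $b$ stalls in an $E$ step. Then its row holds a tile in column $b+1$. That tile is odd, so two hall tiles share a row at most $a$, again a contradiction. This proves the claim.

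From its entry until it reaches the east bay, $t_{2i-1}$ sees at least $2b$ east steps and at most $a-1$ south steps. If $t_{2i}$ enters during this period, it stays in the hall for the rest of the period, so it sees at most $b-1$ of those east steps. In either case, more than $b$ east steps separate the two entries. These time intervals are disjoint for different $i$. ∎

### 5.3 Formal Proof

**Theorem 5.2.** With directions $\{S,E\}$ and labeled tiles, the worst-case length is $\Theta(n(l+w))$ on convex boards and on every larger class.

*Proof.* Theorem 4.1 gives the upper bound. For $n=1$, send one tile across a rectangle. For $n\ge2$, transpose if necessary so that $w\ge l$. Apply Lemma 5.1 with

$$a=\lfloor(l-1)/3\rfloor,\qquad b=\lfloor w/4\rfloor,\qquad m=\lfloor\min\{n,ab\}/2\rfloor.$$

Since $n\le lw$, we have $m=\Omega(n)$, and so $mb=\Omega(n(l+w))$. ∎

## 6 Three Directions on Monotone Boards

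This construction has three parts. A *ruler* restricts the displacement at south steps to two values. *Guards* make every change of that value expensive. A *shaft* forces many changes for each tile that passes through it, and prevents different tiles from sharing them.

### 6.1 Gadget Construction

Fix integers $b\ge k\ge2$, $q\ge3$, $h\ge1$, and $1\le m\le hb$. Put $R=2b$ and

$$(c_0,c_1,c_2,c_3,c_4,\dots)=(-1,0,1,0,1,\dots).$$

The board and its initial configuration $C$ consist of the following gadgets, from top to bottom.

**Guards.** For each $r=b,\dots,b+k-1$, there are four rows: $[-r,r]$, $[1,r]$, $[-r,r]$, and $[-r,-1]$. The first and third each hold one *guard* tile in column $0$.

**Ruler.** A row $[-2R-2,2R+2]$ holds two tiles, in columns $-R-2$ and $R+1$. Below it is an empty row $[-R,R]$.

**Source.** There are $h$ rows $[c_0-b,c_0]$. They hold $m$ *worker* tiles, at most $b$ in each row.

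**Shaft.** The first row is the single cell $\{c_0\}$, called *hole* $0$. Then, for $j=1,\dots,q$, there is a row $[-2R-2,2R+2]$, called *chamber* $j$, followed by the single cell $\{c_j\}$, called hole $j$.

**Sink.** There are $h$ rows $[c_q-b,c_q]$.

Consecutive rows overlap, so the board is monotone. It has $4k+2h+2q+3$ rows, $8b+5$ columns, and $2k+2+m$ tiles.

### 6.2 Gadget Functionality

Let $p$ denote the displacement of the sequence performed so far. Put $\alpha_j=0$ if $c_j-c_{j-1}=1$, and $\alpha_j=1$ otherwise. Thus

$$\alpha_1=\alpha_2=0,\qquad \alpha_{j+1}=1-\alpha_j\quad(j\ge2).$$

**Lemma 6.1.** Some reachable configuration $C'$ has all workers in the sink, all guard and ruler tiles in their original rows, and the ruler tiles at their original distance.

*Proof.* A *round* consists of the following four parts.

1. At most one step sets $p$ to a chosen value in $\{0,1\}$.
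2. The word of Lemma 3.2 for the pairs $(r,r)$, $b\le r<b+k$, centers the guards.
3. A *west round* applies $E^bW^b$, and an *east round* applies $W^bE^b$.
4. One $S$ step is made.

Throughout, $p\in[-R,R+1]$, so the ruler tiles never stall horizontally. Part 3 leaves the guards centered, and pushes the source and sink tiles fully west or fully east. At the $S$ step, all guard and ruler tiles stand over blocked cells.

Each source row keeps at most $b$ tiles. This holds by induction, because one extreme column of the source is empty at each $S$ step and stays empty during it. In particular, no worker leaves the source in a west round.

We move the workers one at a time. After $h$ west rounds, the bottom row of the source holds a worker. An east round then drops exactly one worker into hole $0$.

For $j=1,\dots,q$, make a west round with $p=\alpha_j$ and then one with $p=1-\alpha_j$. The first drops the worker into chamber $j$. The second shifts it by $c_j-c_{j-1}$ and drops it into hole $j$.

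One more west round drops the worker into the sink. There is room, because the sink is not full and its rows are pushed west, so its east column has an empty cell. ∎

Now fix any sequence from $C$ to a configuration that occupies the same cells as $C'$. Let $p_t$ be the value of $p$ at its $t$-th $S$ step. Call $t\ge2$ a *switch* if $p_t\ne p_{t-1}$.

**Lemma 6.2.** We always have $p\in[-R,R+1]$, and every $p_t$ is $0$ or $1$. If $t$ is a switch, phase $t$ has length at least $2b(k-1)$.

*Proof.* The number of tiles in the top $i$ rows never increases. For $i\le4k+2$, it is the same at the start and at the end. So no guard or ruler tile ever moves south, and each stands over a blocked cell at every $S$ step.

The two guards with the same $r$ always share a column. At an $S$ step, one requires this column to be at most $0$, and the other requires it to be at least $0$. Hence all guards are in column $0$ at every $S$ step.

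The distance between the ruler tiles never increases, and it decreases the first time one of them stalls horizontally. So neither ever does, and their columns are $p-R-2$ and $p+R+1$. This gives $p\in[-R,R+1]$. If $p\ge2$, the west tile is over an open cell, and if $p\le-1$, the east tile is. Therefore $p_t\in\{0,1\}$.

At a switch, the phase has nonzero displacement but returns each guard to column $0$. So every guard stalls during the phase. Apply Lemma 3.3 to one guard for each $r$. ∎

**Lemma 6.3.** There are at least $mq$ switches.

*Proof.* Every worker passes through every chamber. It enters a chamber in a column $x$ with $x-p\in[-2,1]$. Since $p\in[-R,R+1]$, no worker reaches an end of a chamber. Thus no worker stalls horizontally there, and $x-p$ is constant during its stay.

Suppose a worker enters chamber $j$ at south step $t$ and leaves at south step $t'$. Then $p_{t'}-p_t=c_j-c_{j-1}$. As both values lie in $\{0,1\}$, we obtain:

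(i) A worker enters chamber $j$ only when $p=\alpha_j$. At each later $S$ step of its stay, it is in column $c_{j-1}$ if $p=\alpha_j$, and in column $c_j$ otherwise.

We next show that the shaft cannot jam:

(ii) For $1\le j\le q$, a worker in hole $j-1$ moves at the next $S$ step.

Otherwise another worker is below it in chamber $j$, so $p=\alpha_j$ by (i). That second worker stands over a blocked cell, so both remain in their rows until the next switch. At that switch, the cell below the hole is empty by (i). The first worker then enters with $p\ne\alpha_j$, contradicting (i).

By (i) and (ii), for $j<q$ a worker leaves chamber $j$ at the first switch after its entry. It enters chamber $j+1$ at the very next $S$ step.

Number the switches consecutively, and call a switch *short* if the next $S$ step is also a switch. Suppose a worker leaves chamber $1$ at switch number $\sigma$, where $p=1$. It enters chamber $2$ with $p=\alpha_2=0$. So switch $\sigma$ is short, and $p=0$ at switch $\sigma+1$.

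For $2\le j<q$, the worker leaves chamber $j$ with $p=1-\alpha_j=\alpha_{j+1}$, so that switch is not short. By induction on $j$, it is switch number $\sigma+j$.

Consequently none of the switches $\sigma+1,\dots,\sigma+q-1$ is a short switch with $p=1$. No worker can leave chamber $1$ at any of them. Since only one worker leaves a chamber at a time, the $m$ workers give $m$ disjoint blocks of $q$ switches. ∎

### 6.3 Formal Proof

**Theorem 6.4.** With directions $\{W,S,E\}$, the worst-case length is $\Theta(nlw\min\{n,l,w\})$ on monotone boards and on every larger class. The same holds for unlabeled tiles.

*Proof.* Theorem 4.1 gives the upper bound, with or without labels.

If $n<8$, use one tile on a board that alternates full rows with single cells, placed alternately at the east and west ends. Going from the top to the bottom takes $\Omega(lw)$ steps.

If $n\ge8$, choose

$$b=\Big\lfloor\frac{w-5}8\Big\rfloor,\quad h=q=\Big\lfloor\frac l{10}\Big\rfloor,\quad k=\min\Big\{\Big\lfloor\frac n4\Big\rfloor,h,b\Big\},\quad m=\min\Big\{\Big\lfloor\frac n4\Big\rfloor,hb\Big\}.$$

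These values meet the requirements of Section 6.1. The construction fits in $l$ rows and $w$ columns and uses at most $n$ tiles. By Lemmas 6.1–6.3, the instance is solvable and every solution has length at least

$$mq\cdot 2b(k-1)=\Omega(nlw\mu).$$

Only the occupied cells of $C'$ were used, so the bound does not depend on labels. ∎

## 7 Three Directions on Convex Boards

The bound of Theorem 6.4 cannot hold on convex boards for all $n$, because a lone tile there can follow a staircase path of length less than $l+w$. With many labeled tiles, however, the tiles can serve as floors for one another. We build a pile in which each south step lowers at most one tile.

### 7.1 Gadget Construction

Fix $H\ge2$. In the initial configuration $C$, every row holds one bar. From top to bottom, the rows are as follows.

| Bar | Open columns | Occupied columns | Margins |
|---|---|---|---|
| Guard $G_i$, $1\le i\le H$ | $[-i,i]$ | $\{0\}$ | $(i,i)$ |
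| Pile bar $P_y$, $1\le y\le H$ | $[-H-y,\,3H+3y]$ | $[-y,\,2H+y]$ | $(H,\,H+2y)$ |
| Base bar $A$ | $[-2H,\,6H]$ | $[-H,\,5H]$ | $(H,H)$ |
| Base bar $B$ | $[-2H-2,\,8H]$ | $[-H,\,5H]$ | $(H+2,\,3H)$ |

Each row's open interval contains the one above it, so the board is convex. It has $2H+2$ rows and $10H+3$ columns.

```
#####.o.###############   G1
####..o..##############   G2
###..ooooooo....#######   P1
##..ooooooooo......####   P2
##..ooooooooooooo..####   A
....ooooooooooooo......   B
```

**Figure 1.** The configuration $C$ for $H=2$. Blocked cells are `#` and tiles are `o`.

The margins satisfy

$$G_1\le\dots\le G_H\le A\le P_1\le\dots\le P_H\le B.\tag{2}$$

The base bars are adjacent on the board, but they enclose the whole pile in this order. Keeping them aligned will therefore constrain every pile bar at once.

### 7.2 Gadget Functionality

Let $P_y$ have margins $(u_y,v_y)$ and slack $s_y$, and put $d_y=s_{y+1}-s_y$ for $1\le y<H$. Initially every $d_y$ is $2$.

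To *fire* $y$ is to move the westmost tile of $P_y$ down to the west end of $P_{y+1}$, with no other tile changing rows. This lowers $d_y$ by $2$, and raises $d_{y-1}$ and $d_{y+1}$ by $1$ where they are defined.

The *anchors* are the guards, the base tiles, and the initially eastmost tile of each pile bar.

**Lemma 7.1.** Some reachable configuration $C'$ has every anchor in its original row, while the total descent of all tiles is at least $(H^3-H)/12$.

*Proof.* We change rows only by firing. Then $s_1$ never decreases and $s_H$ never increases, so $s_1\ge2H$ and $s_H\le4H$.

Suppose that all $d_j$ lie in $[0,3]$ and that $d_y\ge2$. We show how to fire $y$. Prescribe the initial margins for the guards and base bars. For $P_j$, prescribe

$$(H,\ s_j-H)\quad\text{if }j\le y,\qquad\qquad (H+2,\ s_j-H-2)\quad\text{if }j>y.$$

These margins satisfy (2), so Lemma 3.2 realizes them.

The west end of $P_j$ is now in column $-j$ for $j\le y$, and in column $2-j$ for $j>y$. Its east end is in column $3H+3j-v_j$, which is nondecreasing in $j$ because $v_{j+1}-v_j\le d_j\le3$. The bar $P_1$ covers column $0$ because $v_1\le3H$. Also, $P_H$ rests on $A$, and $A$ rests on $B$.

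So the only tile over an empty cell is the westmost tile of $P_y$, and no tile stands on it. An $S$ step fires $y$. The falling tile is not an anchor, since $P_y$ has $4H+4y+1-s_y\ge5$ tiles.

We fire in waves, keeping all $d_j$ in $[0,2]$ between waves. A wave chooses a maximal interval of indices with $d_j=2$ and fires them in increasing order. Each of these indices gains at most $1$ before it fires and at most $1$ afterwards. An index adjacent to the interval starts at most at $1$ and gains $1$. Hence all values stay in $[0,3]$ during the wave and end in $[0,2]$.

Every firing lowers a tile, so the process ends, with all $d_j\le1$. Let $C'$ be the resulting configuration. Let $F_y$ count the firings of $y$, with $F_0=F_H=0$. Then

$$2+F_{y-1}-2F_y+F_{y+1}\le1\qquad(1\le y<H).$$

So $F_y-y(H-y)/2$ is concave in $y$ and vanishes at both ends. It is therefore nonnegative, and

$$\sum_yF_y\ \ge\ \sum_y \frac{y(H-y)}2=\frac{H^3-H}{12}.\qquad∎$$

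**Lemma 7.2.** In any sequence from $C$ to $C'$, each $S$ step moves at most one tile. If it moves one, the phase before it has length at least $H(H-1)$.

*Proof.* No anchor ever moves south. We maintain the following invariant:

- every row holds one bar, and (2) holds;
- the guard and base rows hold their original tiles;
- each pile bar has its anchor at its east end.

Horizontal steps preserve the invariant by Lemma 3.1.

Consider an $S$ step, and let $U$ be the west margin of $A$. All cells under $A$ are open, and no tile of $A$ falls. Since $A$ and $B$ have equal length, they occupy the same columns, so the west margin of $B$ is $U+2$. By (2),

$$U\le u_1\le\dots\le u_H\le U+2.\tag{3}$$

The bar $P_H$ rests on $A$, because their rows have the same open interval and $A\le P_H$. For $y<H$, the east end of $P_y$ is an anchor, so it stands on a tile of $P_{y+1}$.

The west end of $P_y$ is in column $-H-y+u_y$. It overhangs $P_{y+1}$ exactly when $u_{y+1}-u_y\ge2$. By (3), this requires $u_y=U$ and $u_{y+1}=U+2$. So it happens for at most one $y$, and the overhang is a single tile.

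If there is no overhang, nothing moves. Otherwise, no tile stands on the overhanging tile. For $y>1$, this is because $u_{y-1}=U$, so $P_{y-1}$ begins one column further east. For $y=1$, it is because the guard $G_H$ does not fall. Hence the step fires $y$.

The firing changes both $u_y$ and $u_{y+1}$ to $U+1$, and changes no other margin. The invariant is preserved. Moreover, all differences $u_{j+1}-u_j$ are at most $1$ after every $S$ step, as they are in $C$.

The phase before a firing must therefore change one of these differences. So some pile bar stalls in that phase, and by (2) the guard $G_H$ touches a wall. At the end of the phase, all guards are in one column, since otherwise one of them would fall. Both of their margins then increase strictly with $i$. By Lemma 3.3, the phase has length at least $\sum_{i<H}2i=H(H-1)$. ∎

### 7.3 Formal Proof

**Theorem 7.3.** With directions $\{W,S,E\}$ and labeled tiles, the worst-case length on convex $N\times N$ boards is $\Theta(N^5)$.

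*Proof.* Theorem 4.1 gives the upper bound. Take $H=\lfloor(N-3)/10\rfloor$. By Lemmas 7.1 and 7.2, the configuration $C'$ is reachable, and every sequence reaching it has length at least $H(H-1)(H^3-H)/12$. ∎

## 8 Three Directions on Rectangular Boards

On a rectangle, only $O(N)$ south steps can have any effect. We use the labels to record the alignment of many rows at each of these steps.

### 8.1 Gadget Construction

Let all of the $N\times N$ board be open. Put $H=\lfloor N/8\rfloor$, and for $1\le j\le H$ put $r_j=4H-2j$ and $a_j=N-2r_j$. In $C$, the $j$-th row from the bottom holds a centered bar of length $a_j$.

Below, *bar $j$* means the bar of length $a_j$, whichever tiles it consists of. Its current set of columns is $J_j$.

### 8.2 Gadget Functionality

**Lemma 8.1.** In any sequence starting from $C$, the following hold at the $t$-th $S$ step, for $1\le t<H$.

- Before the step, the rows hold bars $t,t+1,\dots,H,t-1,\dots,1$ from the bottom up, and $J_1\subset\dots\subset J_H$.
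- Exactly the tiles in the columns of $J_t$ stall.
- After the step, the order is $t+1,\dots,H,t,\dots,1$, and no $J_j$ has changed.

*Proof.* We use induction on $t$. Horizontal steps preserve the nesting by Lemma 3.1. In each column of $J_t$, the tiles form one stack on the floor. Every other column has an empty bottom cell, so all its tiles descend.

For $i\le H-t$, row $i$ from the bottom thus becomes $J_t\cup(J_{t+i}\setminus J_t)=J_{t+i}$. Row $H-t+1$ becomes $J_t$, and the higher rows do not change. ∎

**Target.** The *reference sequence* has $H-1$ south steps. Before the $t$-th, it uses Lemma 3.2 to give bar $t$ the margins $(r_t+1,r_t-1)$ and to center all other bars. These margins form a chain, since consecutive $r_j$ differ by $2$. Let $C'$ be the result.

In the reference sequence, a tile that stalls at one south step stalls at all later ones. By Lemma 8.1, this holds for a tile that, after step $t$, lies in the bottom row or in one of the bars $1,\dots,t$. Any other tile that stalled at step $t$ now lies in a bar $j\ge t+2$. That bar is centered at both steps $t$ and $t+1$, so the tile keeps its column. Since $J_t$ at step $t$ is contained in $J_{t+1}$ at step $t+1$, the tile stalls again.

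### 8.3 Formal Proof

**Theorem 8.2.** With directions $\{W,S,E\}$ and labeled tiles, the worst-case length on rectangular $N\times N$ boards is $\Theta(N^3)$.

*Proof.* Theorem 4.2 gives the upper bound. Consider any sequence from $C$ to $C'$. It has at least $H-1$ south steps, because bar $H$ is at the bottom in $C'$.

We show by induction on $t<H$ that, at the $t$-th south step, the bars $t,\dots,H$ have the same relative positions as in the reference sequence. Assume that before this step each row holds the same tiles, in the same order, in both sequences.

Fix $j>t$. Exactly $a_t$ tiles of bar $j$ are already in their final row, namely those that stall in the reference sequence. These tiles must stall in our sequence too. By Lemma 8.1, exactly $a_t$ tiles of bar $j$ stall. So the same tiles stall in both sequences, which fixes the position of bar $j$ relative to bar $t$. The rows then agree after the step, and the induction continues.

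It follows that bars $t$ and $t+1$ have a common center at the start of phase $t$, but not at its end. One of them stalls in the phase, so bar $t+1$ touches a wall by Lemma 3.1. At the end of the phase, the bars $H,H-1,\dots,t+1$ have a common center, so both of their margins increase strictly in this order.

Every slack is at least $4H$. By Lemma 3.3, phase $t$ has length at least $4H(H-t-1)$. Summing over $t$ gives $2H(H-1)(H-2)=\Omega(N^3)$. ∎

## 9 Conclusion and Future Work

On square boards with no limit on the number of labeled tiles, neither length bound of [5] can be improved by more than a constant factor, even for convex geometry. For general $n$, $l$, and $w$, the two-direction bound is optimal, and the three-direction bound improves exactly by replacing one factor $w$ with $\min\{n,l,w\}$.

Our lower bounds count steps and rely on a fully specified target. They leave open whether relocation, where only one tile has a prescribed destination, admits shorter solutions. The constructions of Sections 5, 7, and 8 use labels, so the corresponding bounds for unlabeled tiles remain to be found. The exact dependence on all of $n$, $l$, and $w$ for three directions on convex and rectangular boards is also open.
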